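\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\renewcommand{\S}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\CP}{CP}

\title{Risk-Sensitive POMDPs with Stable Filters as Fully Observable Problems: an Approximation Scheme for Every Bounded Increasing Utility}
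\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an approximation scheme for finite Partially Observable Markov Decision Processes with horizon $N$, hidden costs, and an arbitrary increasing utility with values in $[0,1]$. The utility may jump, and the costs are arbitrary rationals written in binary. We assume that the ordinary Bayesian filter forgets its initial state within $L$ steps, up to an expected error $\eps/(4N)$. We construct a fully observable problem, independent of the utility, that reproduces the distribution function of the total cost within $\eps$ under every policy. Its size, and the time needed to find an $\eps$-optimal randomized policy, are at most $(b(|\A||\Y|)^L)^{\poly(1/\eps)}$, where $b$ is the input length and $\A,\Y$ are the sets of actions and observations. At fixed accuracy, this is polynomial if only the costs are hidden, or if the hidden chain mixes at a fixed rate and $|\A|,|\Y|$ are bounded. It is quasi-polynomial for $\gamma$-observable models with fixed $\gamma$. Without filter stability, or without monotonicity, the approximation problem is NP-hard. Under the Exponential Time Hypothesis, the exponent must grow linearly in $L$ and polynomially in $1/\eps$.
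\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) describes a chain of states $(S_n)$ that is steered by actions $(A_n)$ and produces costs $(C_n)$. The classical theory minimizes the mean of the total cost
\[
R=\sum_{n=0}^{N-1}C_n .
\]
In many decision problems, however, the controller does not see the state, and cares about more than the mean.\medskip

In a Partially Observable MDP (POMDP), the controller sees only signals $Y_n$. For the mean, the conditional law of the current state, called the \textbf{belief} or \textbf{filter}, is a sufficient statistic. If the filter forgets its initial condition within $L$ steps, then the last $L$ actions and signals are nearly sufficient too. One is left with an MDP that has about $(|\A||\Y|)^L$ states per stage (Kara \& Y\"uksel, 2022; Golowich, Moitra, \& Rohatgi, 2023).\medskip

In a risk-sensitive POMDP (RSPOMDP), one fixes an increasing function $U$ and minimizes
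\begin{equation}\label{index}
\mathcal I_N(\pi)=\E^\pi[U(R)].
\end{equation}
If states and costs are observed, it is enough to add the accumulated cost to the state (B\"auerle \& Rieder, 2014). If they are hidden, the sufficient statistic is the joint conditional law of state and accumulated cost (B\"auerle \& Rieder, 2017). This law can have exponentially many atoms. It also \textbf{does not forget}, because a cost paid in the first step is still part of $R$ in the last.\medskip

The exponential utility admits a finite-dimensional information vector (Cavazos-Cadena \& Hern\'andez-Hern\'andez, 2005). Afsardeir, Kapetanis, Laschos, and Obermayer (2018) extended this to sums of exponentials, with one vector for each term. They proposed to reach every increasing utility by approximation, in particular the S-shaped utilities of behavioral economics, and left the trade-off between accuracy and complexity for further study. Their number of terms depends on the utility and on the range of $R$. A utility with a jump, such as the indicator that a budget is exceeded, cannot be approximated uniformly on an interval in this way.\medskip

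Jumps are an obstacle even without hidden states. Consider choosing a path with independent random edge lengths so as to meet a deadline with the highest probability. The general schemes of Li and Deshpande (2011) and Li and Yuan (2013) need a regular utility, or extend the deadline by a factor $1+\eps$. The results we know that keep the threshold exact restrict the distributions. Examples are Nikolova, Kelner, Brand, and Mitzenmacher (2006) for Gaussian lengths, and De (2018) for knapsack items that are Bernoulli, have a common small support, or are hypercontractive.

\subsection{Our Contribution}

We show that, at each fixed accuracy, \emph{hidden costs and an arbitrary bounded increasing utility cause only a polynomial overhead over the risk-neutral finite-window method}. Let $b$ be the input length, and let $\kappa(L)$ be the expected error of the filter that uses only the last $L$ steps (Definition \ref{def:kappa}). In time
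\begin{equation}\label{bound}
\big(b\,(|\A||\Y|)^L\big)^{\poly(1/\eps)}
\end{equation}
we construct a completely observable MDP with one observable running cost. Under corresponding policies, the distribution functions of the two total costs differ everywhere by at most $\eps+N\kappa(L)$ (Theorem \ref{thm:main}). For every increasing $U$ with values in $[0,1]$, the same time bound then gives a randomized policy within $\eps+2N\kappa(L)$ of the optimum (Theorem \ref{thm:algo}).\medskip

No threshold is relaxed, no continuity of $U$ is used, and the costs enter \eqref{bound} only through their bit length. For the deadline problem above we obtain an additive polynomial-time approximation scheme with the exact deadline, for arbitrary finitely supported nonnegative lengths. To our knowledge this special case is already new. Theorem \ref{thm:lower} shows, under standard complexity assumptions, that neither stability nor monotonicity can be dropped, and that the exponent in \eqref{bound} must grow linearly in $L$ and polynomially in $1/\eps$.\medskip

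The information state works at a scale $\tau$ that it chooses while it runs. This is the scale at which the hidden cost has become so uncertain that no interval of length $\tau$ carries much probability. Errors of order $\tau$ are then harmless even for a discontinuous utility. Fluctuations below $\tau$ are summarized by a mean and a variance. The few terms that are likely to exceed $\tau$ are stored exactly. The rare large jumps are stored in the shape of a small tree. To make this possible, we first remove fluctuations that cancel between neighboring time blocks, at all scales at once.\medskip

The splitting of a sum of independent variables into a Gaussian and a Poisson part goes back to Kolmogorov (1956). Li and Yuan (2013) and De (2018) use related splittings for optimization. Our removal of cancellations is a scale-free analogue of the gradient lemma of Dolgopyat and Sarig (2023), and we then use Bernstein's blocking method. The tree is the digital search tree of Coffman and Eve (1970). The idea of storing quantiles in the shape of a tree is taken from Gupta, Singhal, and Wu (2024). The martingale analysis of sampling under adaptive inputs follows Ben-Eliezer and Yogev (2020).

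\begin{remark}
Costs may depend on time, so discounting over a finite horizon is included. An unbounded increasing utility can be clipped to the attainable range of $R$ and normalized. The error is then multiplied by its oscillation on that range.
\end{remark}

Section 2 constructs the completely observable problem. Section 3 solves it and proves the lower bounds. Section 4 treats two examples, and Section 5 discusses what remains open.

\section{RSPOMDPs with stable filters}

In this section we replace the partially observable problem by a completely observable one. The utility plays no role in the construction. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\poly$ an absolute polynomial.

\subsection{The original setting}

The hidden states $\S$, the observations $\Y$ and the actions $\A$ are finite sets, and $S_0$ has law $\theta_0$. For $n=0,\dots,N-1$, the triple $(S_{n+1},Y_{n+1},C_n)$ is drawn from a finitely supported kernel
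\[
P_n(s',y,c\mid S_n,A_n).
\]
A policy chooses $A_n$ from the earlier actions and observations, and may use private randomness. It does not see the costs. The model of Afsardeir et al.\ (2018) is the case $P_n=P(s'|s;a)\,Q(y|s')\,\mathbf 1_{\{c=C(s,a)\}}$.

All probabilities and costs are rational and are listed in binary. The input length $b$ is at least $\max\{2,N,|\S|,|\A|,|\Y|\}$. After multiplication by a common denominator, the costs are integers with $O(b)$ bits.

We compare random variables by the Kolmogorov distance $\dK(X,X')=\sup_t|\P(X\le t)-\P(X'\le t)|$. It does not increase when an independent variable is added to both, and it is convex under mixtures. An increasing $U:\mathbb R\to[0,1]$ is a mixture of indicators of half-lines, so
\begin{equation}\label{utility}
|\E U(X)-\E U(X')|\le \dK(X,X').
\end{equation}
Here and below, ``increasing'' is meant in the weak sense.

\subsection{Filters that forget}

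A \emph{window} $o$ consists of a starting time $n$ and the actions and observations of the next $L$ steps. Let $\ell^o(s)$ be the probability of its observations, given its actions and $S_n=s$. Let $\theta^o_s$ be the conditional law of $S_{n+L}$ given $o$ and $S_n=s$. Let $\theta^o$ be the same conditional law when $S_n$ is uniformly distributed.

\begin{definition}\label{def:kappa}
The forgetting error is
\[
\kappa(L):=\max\ \E^\pi\big[\dTV(\theta_s^O,\theta^O)\ \big|\ S_n=s\big],
\]
where $O$ is the random window starting at $n$. The maximum runs over $n\le N-L$, $s\in\S$, and all policies $\pi$ for these $L$ steps. We put $\kappa(N+1):=0$.
\end{definition}

This quantity does not involve the costs. It is small in the following standard situations.

\begin{lemma}\label{lem:forget}
\begin{enumerate}[label=\alph*)]
\item (Observed states.) If $Y_n=S_n$ for all $n\ge1$, then $\kappa(1)=0$.
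\item (Mixing.) Let $p\in(0,1]$. If $P_n(s',y|s,a)\ge p\,P_n(s',y|\tilde s,a)$ for all $n,s,\tilde s,s',y,a$, then $\kappa(L)\le(1-p^2)^L$.
\item ($\gamma$-observability.) Suppose that $Y_n$ is drawn from $Q_n(\cdot|S_n)$, and that $\|\mu Q_n-\mu'Q_n\|_1\ge\gamma\|\mu-\mu'\|_1$ for all laws $\mu,\mu'$ on $\S$. Then $\kappa(L)\le\delta$ whenever $L\ge C\gamma^{-4}\log(2|\S|/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) is immediate. For b), given $o$, the hidden chain has kernels $\Gamma(s,s')\propto P_n(s',y|s,a)g(s')$, where $g$ is the likelihood of the remaining observations. Comparing numerators and normalizing constants gives $\Gamma(s,\cdot)\ge p^2\Gamma(\tilde s,\cdot)$. Each step therefore contracts total variation by $1-p^2$, and $\theta^o$ is a mixture of the $\theta^o_s$.

Part c) follows from the belief contraction theorem of Golowich et al.\ (2023). For such $L$ and every policy, it bounds by $\delta$ the expected distance between the exact belief and the belief computed from the last $L$ steps with a uniform prior. We apply it to the process whose first step leads deterministically to $s$.
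\end{proof}

\subsection{Towards a completely observable problem}

The rest of the section is devoted to the following result.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, $1\le L\le N+1$ and $M:=b(|\A||\Y|)^L$. In time $M^{\poly(1/\eps)}$ one can construct a finite, completely observable MDP with finite horizon, observable integer costs and total cost $\widetilde R$, with the following property. For every policy $\pi$ of the POMDP there is a policy $\tilde\pi$ of the MDP, and for every $\tilde\pi$ there is a $\pi$, such that
\[
\sup_t\big|\P^{\pi}(R\le t)-\P^{\tilde\pi}(\widetilde R\le t)\big|\le\eps+N\kappa(L).
\]
In the second direction, $\pi$ is the randomized policy that simulates the MDP along the actual observations and follows $\tilde\pi$.
\end{theorem}

A \emph{scale} is a number $\tau\in\{\frac12,1,2,4,\dots\}$. We write
\[
\rho_\tau(x):=\min\{1,x^2/\tau^2\},\qquad \|X\|_\tau:=(\E\rho_\tau(X))^{1/2},\qquad X^\tau:=X\mathbf 1_{\{|X|\le\tau\}},
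\]
and $\conc(X,u):=\sup_t\P(t\le X\le t+u)$. Since $\sqrt{\rho_\tau}$ is subadditive, $\|\cdot\|_\tau$ obeys the triangle inequality. On the integers, $\rho_{1/2}(x)=\mathbf 1_{\{x\ne0\}}$.

We use three published facts about finitely many independent variables $X_j$. Here $d_{\mathrm W}$ is the $L^1$ Wasserstein distance, and $\CP(\nu)$ is the compound Poisson law with jump measure $\nu$.
\begin{enumerate}[label=(F\arabic*)]
\item If the $X_j'$ are independent copies, then $\conc(\sum X_j,\tau)\le C(\sum\|X_j-X_j'\|_\tau^2)^{-1/2}$ (Esseen, 1968).
\item If $|X_j|\le\tau$, then $\sum X_j$ is within $d_{\mathrm W}$-distance $C\tau$ of the normal law with the same mean and variance. This follows from the $L^1$ Berry--Esseen bound $\sum\E|X_j-\E X_j|^3/\sum\Var X_j$ (Goldstein, 2010).
\item If $\nu$ is the sum of the laws of the $X_j$, restricted to $\mathbb R\setminus\{0\}$, then $\dTV(\sum X_j,\CP(\nu))\le\sum\P(X_j\ne0)^2$ (Le Cam, 1960).
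\end{enumerate}

\subsubsection{Removing cancellations}

Given the observations, the costs of successive blocks will have the form $X_i=f_i(Z_{i-1},Z_i,W_i)$ with independent arguments. These terms can fluctuate widely while their sum is constant. We remove such cancellations without knowing which scale will matter in the end.

\begin{lemma}\label{lem:median}
Let $Z,\bar Z,W$ be independent and finitely valued, and let $f$ be integer-valued. With primes and subscripts denoting independent copies, put
\[
\Box:=f(Z,\bar Z,W)-f(Z,\bar Z',W_2)-f(Z',\bar Z,W_3)+f(Z',\bar Z',W_4).
\]
From the table of $f$ and the three laws, one can compute in polynomial time an integer-valued function $\alpha$ with the following property. For every scale $\tau$ there is a function $\beta$ such that
\[
\|f(Z,\bar Z,W)-\alpha(Z)-\beta(\bar Z)\|_\tau\le14\,\|\Box\|_\tau .
\]
\end{lemma}

\begin{proof}
Let $\delta(\tau):=\|\Box\|_\tau^2$. Then $\delta(\tau)$ decreases and $\tau^2\delta(\tau)$ increases with $\tau$. Fix $(Z',\bar Z',W_2,W_3,W_4)$ at values that minimize the conditional mean of $\rho_\tau(\Box)$. This gives integer-valued functions $\alpha_\tau,\beta_\tau$ with
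\[
\|f-\alpha_\tau(Z)-\beta_\tau(\bar Z)\|_\tau^2\le\delta(\tau).
\]
Let $\tau_*$ be the least scale with $\delta(\tau_*)\le1/8$, and write $\alpha_*,\beta_*$ for the corresponding functions. Define $\alpha(z)$ as an integer median of $f(z,\bar Z,W)-\beta_*(\bar Z)$. All of this can be found by enumeration.

For $\tau<\tau_*$ the claim is trivial, since its right side exceeds $1$. Let $\tau\ge\tau_*$. Subtract $\alpha_\tau+\beta_\tau$ from $f$, $\alpha_\tau$ from both $\alpha$ and $\alpha_*$, and $\beta_\tau$ from $\beta_*$. The median property is preserved, and now $\|f\|_\tau^2\le\delta(\tau)$. With $\sigma:=\tau\sqrt{8\delta(\tau)}\le\tau$ we have
\[
\P(|f|>\sigma)\le\tfrac18,\qquad \P(|f-\alpha_*-\beta_*|>2\sigma)\le\tfrac18 .
\]
The first bound is Markov's inequality. If $\tau_*=\frac12$, the second holds because the variable is nonzero with probability at most $1/8$. Otherwise $\tau^2\delta(\tau)\ge(\tau_*/2)^2\delta(\tau_*/2)>\tau_*^2/32$, so $2\sigma>\tau_*$, and it holds again.

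Hence $\P(|\alpha_*(Z)+\beta_*(\bar Z)|>3\sigma)\le1/4$. By independence, some constant $c$ satisfies $\P(|c+\beta_*(\bar Z)|>3\sigma)\le1/4$. Now $\alpha(z)-c$ is a median of $f(z,\bar Z,W)-(c+\beta_*(\bar Z))$. So for every $z$, with probability at least $1/4$,
\[
|\alpha(z)-c|\le|f(z,\bar Z,W)|+3\sigma .
\]
This gives $\rho_\tau(\alpha(z)-c)\le8\,\E\rho_\tau(f(z,\bar Z,W))+18\sigma^2/\tau^2$, and therefore $\|\alpha(Z)-c\|_\tau^2\le152\,\delta(\tau)$. The triangle inequality finishes the proof, as $1+\sqrt{152}<14$.
\end{proof}

\begin{lemma}\label{lem:center}
Let $Z_0,\dots,Z_T,W_1,\dots,W_T$ be independent and finitely valued, and let $X_i=f_i(Z_{i-1},Z_i,W_i)$ be integer-valued for $1\le i\le T$. Let $\alpha_i$ be given by Lemma \ref{lem:median} for $f_i$, and let $X_0,\alpha_0,\alpha_{T+1}$ vanish. For $0\le i\le T$ put
\[
\widetilde X_i:=X_i-\alpha_i(Z_{i-1})+\alpha_{i+1}(Z_i),\qquad \xi_i:=\widetilde X_i-c_i,
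\]
where $c_i$ is an integer median of $\widetilde X_i$. Then $\sum X_i=\sum c_i+\sum\xi_i$, and for every scale $\tau$,
\begin{equation}\label{spread}
\conc\Big(\sum_i\xi_i,\tau\Big)\le C\Big(\sum_i\|\xi_i\|_\tau^2\Big)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The identity telescopes. Fix $\tau$ and put $X_{T+1}=0$. For $0\le i\le T$, let $D_i$ be the change in $X_i+X_{i+1}$ when $(Z_i,W_i,W_{i+1})$ is resampled, and put $D_{T+1}=0$.

We first bound the concentration in terms of the $D_i$. Choose the parity of $i$ for which $s:=\sum\|D_i\|_\tau^2$ is larger, and condition on the $Z_i$ of the other parity. The terms $X_i+X_{i+1}$ of the chosen parity become independent, and their sum is $\sum X_i$. By (F1), the conditional concentration is at most $C(\sum u_i)^{-1/2}$, where
\[
u_i:=\E[\rho_\tau(D_i)\mid Z_{i-1},Z_{i+1}]\in[0,1].
\]
Each $u_i$ is independent of all others except $u_{i\pm2}$. Thus $\Var\sum u_i\le3s$, and $\P(\sum u_i<s/2)\le12/s$. Since a concentration is at most $1$, we get
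\begin{equation}\label{spreadD}
\conc\Big(\sum_iX_i,\tau\Big)\le C\Big(\sum_{i=0}^T\|D_i\|_\tau^2\Big)^{-1/2}.
\end{equation}

Next we bound the $\xi_i$. The variable $\Box$ of $f_i$ is a difference of two copies of $D_i$: use the same terms $f_{i+1}$ in both, and fresh copies of $Z_{i-1}$ and of the $W$'s in the terms $f_i$. Lemma \ref{lem:median} therefore gives $\beta_i$ such that $e_i:=X_i-\alpha_i(Z_{i-1})-\beta_i(Z_i)$ has $\|e_i\|_\tau\le28\|D_i\|_\tau$. Let $e_0,e_{T+1},\beta_0$ vanish.

Put $V_i:=\beta_i(Z_i)+\alpha_{i+1}(Z_i)$, so that $\widetilde X_i=e_i+V_i$. The variable $D_i$ is the change in $V_i+e_i+e_{i+1}$ under the resampling. Hence
\[
\|V_i-V_i'\|_\tau\le\|D_i\|_\tau+2\|e_i\|_\tau+2\|e_{i+1}\|_\tau .
\]
The symmetrization inequality $\P(|X-\operatorname{med}X|>x)\le2\P(|X-X'|>x)$ now yields
\[
\|\xi_i\|_\tau\le\sqrt2\,\big(2\|e_i\|_\tau+\|V_i-V_i'\|_\tau\big)\le C\big(\|D_i\|_\tau+\|D_{i+1}\|_\tau\big).
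\]
Together with \eqref{spreadD}, this proves \eqref{spread}.
\end{proof}

\subsubsection{The information state}

Fix an integer $k\ge10$, and put $K:=k^4$ and $B:=k^5$. To a sequence $\xi_0,\dots,\xi_T$ as in Lemma \ref{lem:center} we attach $B+1$ \emph{lists} of laws.

List $0$ contains the laws of the individual $\xi_i$. For $r\in\{1,\dots,B\}$, call the indices $i\equiv r\pmod B$ \emph{separators}. Split $\{0,\dots,T\}$ into groups: each separator is a group, and so is each maximal interval without a separator. List $r$ contains the laws of the sums of the $\xi_i$ over these groups. A law \emph{arrives} at the last index of its group.

Suppose that all laws belong to a finite catalogue known in advance. Let $J$ be an upper bound for $k$, for $T+1$, for the total number of atoms of the laws in the catalogue, and for the bit lengths of these atoms and their probabilities.

\begin{lemma}\label{lem:auto}
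In time $J^{\poly(k)}$ one can construct a finite randomized automaton, and for each state $\sigma$ an integer-valued variable $\widehat S_\sigma$, as follows. At step $i=0,\dots,T$ the automaton reads the laws arriving at $i$. These may depend on all its earlier random choices, provided that in the end they form the lists of a sequence as in Lemma \ref{lem:center}. Then, with probability at least $1-1/k$, the final state satisfies
\[
\dK\Big(\sum_i\xi_i,\ \widehat S_\sigma\Big)\le C/k .
\]
The law of $\widehat S_\sigma$ is a uniform mixture of $B$ sums, each of at most $J^C$ explicitly given independent variables.
\end{lemma}

\begin{proof}
Put $G:=2BK$, $\eta:=G^{-2}$, $h:=\lceil\log_2J\rceil$ and $\Lambda:=10hG^4$.

\medskip\noindent\textit{1. The state.}
The automaton keeps one scale $\tau$, initially $\frac12$. In each list, a law that has arrived is either \emph{stored}, by its name in the catalogue, or \emph{absorbed}. Write $\nu$ for the sum of the absorbed laws of the list. These laws are represented only by three counters and two trees.

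The counters $\hat m_1,\hat m_2,\hat v$ start at zero and estimate the following sums over the absorbed laws:
\[
m_1=\sum\E X^\tau,\qquad m_2=\sum\E(X^\tau)^2,\qquad v=\sum\Var X^\tau .
\]
The first has order $j=1$ and the others have order $j=2$. After each change, a counter of order $j$ is rounded to the nearest multiple of $\tau^j/(T+1)$.

For the trees, sort the absolute values of the nonzero atoms in the catalogue, and halve this set repeatedly. This gives a binary tree of depth at most $h$ whose nodes are intervals of values. Continue each leaf by an infinite chain of copies of itself. To \emph{insert} a value is to occupy the first free node on the path from the root to that value. Only the set of occupied nodes is remembered. One tree receives positive samples, and the other receives the absolute values of negative samples. Let $\hat\nu$ put mass $1/\Lambda$ at the least value of each occupied node, with the sign of its tree.

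\medskip\noindent\textit{2. The update.}
At step $i$ the automaton performs these operations.
\begin{enumerate}[label=(\roman*)]
\item Store the arriving laws.
\item Absorb each stored law with $\P(|X|>\tau)\le\eta$. To do so, remove it from storage, add its three contributions to the counters, draw $\Lambda$ independent samples from it, and insert those whose absolute value exceeds $\tau$.
\item For list $0$, compute
\[
\hat I:=\sum_{\text{stored}}\|X\|_\tau^2+\hat m_2/\tau^2+\hat\nu(|x|>\tau).
\]
If $\hat I\le K$, the step ends. Otherwise, in every list, add $\int x\,d\hat\nu$ to $\hat m_1$, and add $\int x^2d\hat\nu$ to $\hat m_2$ and $\hat v$, with integrals over $\tau<|x|\le2\tau$. Double $\tau$, round the counters, free all nodes that contain no value above the new $\tau$, and return to (ii).
\end{enumerate}
After each absorption and each doubling, the automaton checks four bounds. Each list has at most $G^3+1$ stored laws, each tree has at most $2G\Lambda$ occupied nodes, each counter of order $j$ is at most $(T+9)\tau^j$ in absolute value, and $\tau\le2^{2J+1}$. If a bound fails, it enters a permanent error state, for which $\widehat S_\sigma=0$.

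The occupied nodes always form a rooted subtree, which can be described with $O(1)$ bits per node. The whole state therefore takes $\poly(k)\log J$ bits. Samples can be inserted one at a time, so the transition kernel is a product of at most $J^C$ elementary kernels on $J^{\poly(k)}$ states. It can be computed in the claimed time.

\medskip\noindent\textit{3. The trees are accurate.}
Fix a list and $x>0$. Let $n(x)$ count all samples drawn so far that exceed $x$. For $|\lambda|\le1$ we have $e^\lambda-1\le\lambda+\lambda^2$. Hence both processes
\[
\exp\big(\pm\eta\,(n(x)-\Lambda\nu(x,\infty))-\eta^2\Lambda\nu(x,\infty)\big)
\]
are supermartingales along the absorptions, however the laws are chosen from the past. By the maximal inequality, outside an event of probability $2e^{-\eta^2\Lambda}$, after every absorption,
\begin{equation}\label{sample}
|n(x)/\Lambda-\nu(x,\infty)|\le\eta\,(1+\nu(x,\infty)).
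\end{equation}
There are $B+1$ lists, two signs, and at most $J+1$ distinct thresholds. Since $\eta^2\Lambda=10h$, all these inequalities hold with probability at least $1-1/k$. We work on this event from now on.

Let $x\ge\tau$. Every sample above $x$ was inserted, and its node was never freed. That node either lies entirely above $x$, or contains values on both sides of $x$. There are at most $h$ nodes of the second kind. Conversely, an occupied node entirely above $x$ holds a sample above $x$. So $0\le n(x)-\Lambda\hat\nu(x,\infty)\le h$. As long as $\nu(|x|>\tau)\le G$, this and \eqref{sample} give
\begin{equation}\label{tails}
|\hat\nu(x,\infty)-\nu(x,\infty)|\le\eta(2+G)\le2/G\qquad(x\ge\tau),
\end{equation}
and the same bound for the left tails. Moreover, each tree has at most $n(\tau)+h\le2G\Lambda$ occupied nodes.

\medskip\noindent\textit{4. The counters and the scale are accurate.}
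Let $I:=\sum\|\xi_i\|_\tau^2$, taken over the indices that have arrived and at the current scale. We show by induction over the operations that
\begin{equation}\label{invariant}
I\le2K,\quad\text{and each counter of order $j$ has error at most }8\tau^j .
\end{equation}
Since $\rho_\tau(x_1+\dots+x_B)\le B\sum\rho_\tau(x_i)$, the first bound gives $\sum\|X\|_\tau^2\le G$ in every list. In particular \eqref{tails} applies. With $p_X:=\P(|X|>\tau)$, the absorbed laws of each list satisfy
\begin{equation}\label{small}
\sum p_X^2\le\eta G=1/G,\qquad \sum p_X\E|X^\tau|\le\Big(\sum p_X^2\Big)^{1/2}\Big(\sum\E(X^\tau)^2\Big)^{1/2}\le\tau .
\end{equation}

Consider a doubling from $\tau$. By integration by parts and \eqref{tails}, using $\hat\nu$ instead of $\nu$ in (iii) causes an error of at most $8(2\tau)^j/G\le\tau^j$. With $\nu$, the updates of $m_1$ and $m_2$ would be exact. The update of $v$ omits
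\[
\sum\big(2\Delta_X\E X^\tau+\Delta_X^2\big),\qquad \Delta_X:=\E[X^{2\tau}-X^\tau].
\]
As $|\Delta_X|\le2\tau p_X$, this is at most $5\tau^2$ in absolute value, by \eqref{small}. Rounding adds at most $\tau^j$. A doubling from $\tau$ thus contributes at most $7\tau^j$.

Summing over the earlier scales $\tau/2,\tau/4,\dots$ gives at most $7\tau^j$ at the current scale. The roundings at the at most $T+1$ absorptions add at most $\tau^j$. This proves the second part of \eqref{invariant}, and shows that $|\hat I-I|\le9$. Each step therefore ends with $I\le K+9$. An arrival raises $I$ by at most $1$, and a doubling does not raise it. This proves the first part.

A doubling from $\tau$ occurs only if $I\ge K-9\ge K/2$. This forces $\tau\le J2^J$. After (ii), at most $G/\eta=G^3$ laws are stored in a list. The true counters are at most $(T+1)\tau^j$ in absolute value. So the error state is not entered.

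Finally, $\rho_{2\tau}\ge\rho_\tau/4$. If the final scale is at least $1$, then the final value of $I$ is at least $K/8$, and \eqref{spread} gives
\begin{equation}\label{diffuse}
\conc(S,\tau)\le C/k^2,\qquad S:=\sum_i\xi_i .
\end{equation}

\medskip\noindent\textit{5. Reading the state.}
To generate $\widehat S_\sigma$, choose $r\in\{1,\dots,B\}$ uniformly and add the following independent terms from list $r$:
\begin{itemize}
\item one sample from each stored law;
\item for each occupied node whose least value exceeds $\tau$, that value with the sign of its tree with probability $1/\Lambda$, and zero otherwise;
\item if $\tau\ge1$, the number $\lfloor\hat m_1\rfloor$, plus $\tau$ times a sum of $\lfloor\max(\hat v,0)/\tau^2\rfloor$ fair signs.
\end{itemize}
Fix $r$, and let $s_r:=\sum_{i\equiv r}\|\xi_i\|_\tau^2$. We pass from $S$ to this sum by four replacements.

First, the sums over the groups between the separators are independent, and the separators are independent among themselves. By a union bound and Chebyshev's inequality, the sum of the separators is within $\tau$ of the constant $\sum_{i\equiv r}\E\xi_i^\tau$, except with probability $s_r$. Replace it by an independent copy. This moves $S$ by at most $2\tau$, except with probability $2s_r$. We now have a sum of independent variables whose laws form list $r$.

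Second, in each absorbed variable $X=X^\tau+(X-X^\tau)$, replace $X^\tau$ by an independent copy. To couple the two versions, write $X=(1-\chi)X_-+\chi X_+$. Here $\chi$ is Bernoulli$(p_X)$, and $X_-,X_+$ have the conditional laws given $|X|\le\tau$ and $|X|>\tau$. Resample $\chi$ in the first term only. The mean absolute change is $2p_X\E|X^\tau|$. By \eqref{small}, the total cost in $d_{\mathrm W}$ is at most $2\tau$.

Third, replace the sum of these independent small parts by the last item above. By \eqref{invariant}, the two means differ by at most $9\tau$ and the two variances by at most $9\tau^2$. Applying (F2) to both sums bounds the cost in $d_{\mathrm W}$ by $C\tau$.

Call the result $S'$. If $\tau\ge1$, Markov's inequality gives a coupling with $\P(|S-S'|>(k+2)\tau)\le2s_r+C/k$. By \eqref{diffuse},
\begin{equation}\label{three}
\dK(S,S')\le2s_r+C/k+(k+2)\conc(S,\tau)\le2s_r+C/k .
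\end{equation}
If $\tau=\frac12$, all small parts vanish, so the second and third replacements do nothing. The separators then sum to zero except with probability $s_r$. Hence \eqref{three} holds in this case too, with the bound $2s_r$.

Fourth, replace the sum of the large parts $X-X^\tau$ by the terms from the trees. Restrict $\nu$ and $\hat\nu$ to $|x|>\tau$. By (F3), the two sums are within total variation $1/G$ of $\CP(\nu)$ and $4G/\Lambda$ of $\CP(\hat\nu)$. Put $\omega:=\nu-\nu(\mathbb R)\delta_0$, and define $\hat\omega$ likewise. Differentiating the convolution exponential gives
\[
\CP(\nu)-\CP(\hat\nu)=\int_0^1(\omega-\hat\omega)*\CP\big(u\nu+(1-u)\hat\nu\big)\,du .
\]
Up to sign, the distribution function of $\omega-\hat\omega$ is at each point a difference of left tails or of right tails. So \eqref{tails} gives $\dK(\CP(\nu),\CP(\hat\nu))\le2/G$.

The total error for list $r$ is at most $2s_r+C/k$. The average of $s_r$ over $r$ is $I/B\le2/k$, which proves the lemma.
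\end{proof}

\subsubsection{The completely observable problem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k\ge10$ be an integer and $T:=\lfloor N/L\rfloor+1$. Extend the horizon to $TL$ by steps without cost that lead to a fixed state and a fixed observation. For $1\le i\le T$, let $O_i$ be the window starting at time $(i-1)L$, and let $X_i$ be the cost accumulated in it. Put $Z_i:=S_{iL}$.

\begin{enumerate}
\item We define an auxiliary model. Given $Z_{i-1}$, generate $O_i$ as in the true model. Then draw $Z_i$ from $\theta^{O_i}$. Finally, draw $X_i$ from its true conditional law given $(Z_{i-1},O_i,Z_i)$, or put $X_i=0$ if this triple is impossible. Couple the two models block by block. Only the law of $Z_i$ differs, and the last block ends in a fixed state. Under every policy, the coupling fails with probability at most $N\kappa(L)$.

\item We shorten the description of the cost of a block. Put $m:=kTL$, and fix the initial state and the window. The conditional law of the cost so far, given the current state, is a mixture of translates of the corresponding laws one step earlier. The weights come from Bayes' rule. After each step, replace this law by the uniform law on its $m$ quantiles. In polynomial time we obtain a representation
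\[
X_i=f_i(Z_{i-1},Z_i,W_i),\qquad W_i\text{ uniform on }\{1,\dots,m\},
\]
where $f_i$ depends on $O_i$ and the error in $\dK$ is at most $L/m$. Given all $O_i$ and $Z_i$, the block costs are independent. So the law of their sum changes by at most $1/k$ in $\dK$.

\item In the auxiliary model, under a deterministic policy, a sequence of windows and boundary states that agrees with the policy has probability
\[
\theta_0(z_0)\prod_{i=1}^T\ell^{o_i}(z_{i-1})\,\theta^{o_i}(z_i).
\]
Given all windows, the $Z_i$ are therefore \emph{independent}, with laws proportional to $\theta^{o_i}(z)\ell^{o_{i+1}}(z)$. Here $\theta^{o_0}:=\theta_0$ and $\ell^{o_{T+1}}:=1$. This remains true if we also condition on the private randomness of a randomized policy.

Apply Lemma \ref{lem:center} under this conditional law. The constant $c_i$ depends only on $O_{i-1},\dots,O_{i+2}$. The law of a group sum ending at $i$ depends only on the windows from $O_{i-B}$ to $O_{i+2}$. Both are known at the end of block $\min\{i+2,T\}$. A group sum has at most $(|\S|m)^{B+1}$ atoms. By enumerating positions and windows, we compute in advance a catalogue with $J\le M^{\poly(k)}$.

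\item The state of the new MDP consists of the time, the last $B+3$ complete windows, the current incomplete window, and the state of the automaton of Lemma \ref{lem:auto}. The next observation has its conditional law in the auxiliary model. This law depends only on the last complete window, the incomplete window and the action.

When $c_i$ becomes known, the MDP pays $c_i$ and performs step $i$ of the automaton. After the last block there are no more decisions. The MDP then generates $\widehat S_\sigma$ and pays its terms one at a time. Thus
\[
\widetilde R=\sum_ic_i+\widehat S_\sigma .
\]
The whole construction takes time $M^{\poly(k)}$.

\item A history of the MDP contains all actions and observations, so every $\pi$ defines a policy $\tilde\pi$. Conversely, a controller in the POMDP can run the automaton with private randomness and follow $\tilde\pi$. This is well defined, since the formula in step 3 shows that every possible true history is possible in the auxiliary model.

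In both directions, the windows and the automaton have the same joint law in the auxiliary model as in the MDP. Given these, the auxiliary total cost is distributed as $\sum c_i+\sum\xi_i$. By Lemma \ref{lem:auto}, with probability at least $1-1/k$ its conditional law is within $C/k$ of that of $\widetilde R$.
\end{enumerate}
The errors add up to at most $C/k+N\kappa(L)$. Choose $k$ of order $1/\eps$.
\end{proof}

\section{MDP with a Bounded Increasing Utility Function}

We now solve the completely observable problem, and then show that the assumptions and the form of the running time are needed.

\subsection{Notation and Assumptions}

Unless stated otherwise, $U:\mathbb R\to[0,1]$ is increasing. It is given by an oracle that decides whether $U(t)\ge u$ for rational $t,u$. A \emph{threshold utility} is $U(t)=\mathbf 1_{\{t>t_0\}}$. The value of the RSPOMDP is $\mathcal V_N:=\inf_\pi\mathcal I_N(\pi)$.

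\subsection{Bellman operator and second theorem}

\begin{theorem}\label{thm:algo}
Let $\eps,L,M$ be as in Theorem \ref{thm:main}. A deterministic algorithm computes, in time $M^{\poly(1/\eps)}$, a number $\widehat{\mathcal V}$ and a randomized policy $\pi$ with
\[
|\widehat{\mathcal V}-\mathcal V_N|\le\eps+N\kappa(L),\qquad \mathcal I_N(\pi)\le\mathcal V_N+\eps+2N\kappa(L).
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $\eps/3$. Let the resulting MDP have horizon $H$ and costs bounded by $\bar c$ in absolute value. Following B\"auerle and Rieder (2014), add the accumulated cost $r$ to its state $x$. The optimal values satisfy $V_H(x,r)=U(r)$ and $V_t=\mathcal T_t[V_{t+1}]$, where
\[
\mathcal T_t[w](x,r):=\min_{a\in\A}\sum_{x',c}\widetilde P_t(x',c\mid x,a)\,w(x',r+c).
\]
The integer $r\in[-t\bar c,t\bar c]$ may take exponentially many values, but $\mathcal T_t$ preserves monotonicity in $r$. We use the standard rounding of monotone value functions (compare Halman, Klabjan, Li, Orlin, \& Simchi-Levi, 2014).

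Let $\zeta:=1/\lceil3(H+1)/\eps\rceil$. Let $\widehat V_H$ be $U$, and $\widehat V_t$ be $\mathcal T_t[\widehat V_{t+1}]$, each rounded down to a multiple of $\zeta$. Every $\widehat V_t(x,\cdot)$ is increasing with at most $1/\zeta$ jumps, which binary search finds in the required time. By backward induction, $\widehat V_t\le V_t$. Likewise, the policy that attains the minimum in $\mathcal T_t[\widehat V_{t+1}]$ has value at most $\widehat V_t+(H+1-t)\zeta$ from stage $t$. So the MDP is solved within $\eps/3$. Theorem \ref{thm:main} and \eqref{utility} transfer the value and the policy to the POMDP.
\end{proof}

Choose $L$ by Lemma \ref{lem:forget} so that $N\kappa(L)\le\eps/4$, taking $L=N+1$ if that is smaller. Theorem \ref{thm:algo} with $\eps/2$ then gives the following.

\begin{corollary}\label{cor}
For every increasing $U:\mathbb R\to[0,1]$, an $\eps$-optimal randomized policy can be computed in time
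\begin{enumerate}[label=\alph*)]
\item $b^{\poly(1/\eps)}$, if the states are observed and only the costs are hidden;
\item $b^{\,p^{-2}\log(2|\A||\Y|)\poly(1/\eps)}$, under the mixing condition of Lemma \ref{lem:forget} b);
\item $b^{\,\gamma^{-4}\log(2|\A||\Y|)\poly(1/\eps)}$, if the model is $\gamma$-observable.
\end{enumerate}
\end{corollary}

\subsection{Lower bounds and third theorem}

We use that \textsc{Partition}, \textsc{Subset Sum} and \textsc{Clique} are NP-hard. We also use that, under the Exponential Time Hypothesis (ETH), cliques of size $q$ in graphs with $n$ vertices cannot be detected in time $F(q)n^{o(q)}$ for any computable $F$ (Chen, Huang, Kanj, \& Xia, 2006).

\begin{theorem}\label{thm:lower}
Consider the problem of computing $\mathcal V_N$ within $\eps$, and let $F$ be any computable function.
\begin{enumerate}[label=\alph*)]
\item Without a bound on $\kappa$, it is NP-hard for $\eps=1/5$, two hidden states and threshold utilities.
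\item For utilities with values in $\{0,1\}$ that need not be monotone, it is NP-hard for $\eps=1/5$ and one state.
\item For $\kappa(L)=0$, threshold utilities and $\eps=1/5$, it cannot be solved in time $F(L)b^{o(L)}$ under ETH.
\item For one state and threshold utilities, it cannot be solved in time $F(1/\eps)b^{o(\eps^{-1/6})}$ under ETH, nor in time polynomial in $b$ and $1/\eps$ unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All four constructions have a single observation, so it suffices to consider fixed sequences of actions.
\begin{enumerate}[label=\textit{ad \alph*)}]
\item Let $w_0,\dots,w_{N-1}$ be positive integers. The hidden state is a fair bit that never changes. At step $n$ the controller names a bit, and pays $w_n$ if it equals the hidden one. Put $t_0=\frac12\sum w_n$. The value is $0$ if the numbers can be split evenly, and $1/2$ otherwise.

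\item At step $n$ the controller pays either $0$ or $w_n$, and $U(t)=\mathbf 1_{\{t\ne t_0\}}$. The value is $0$ if some subset sums to $t_0$, and $1$ otherwise.

\item Given a graph without loops, play $q^2$ rounds of $L=q+1$ steps. The first step of a round draws a hidden pair $1\le i<j\le q$ uniformly, regardless of the past. The controller then names vertices $v_1,\dots,v_q$. The hidden state records $v_i$, and a cost $1$ is paid if $v_iv_j$ is not an edge. Every window contains a fresh draw, so $\kappa(L)=0$. With $t_0=0$, the value is $0$ if there is a $q$-clique. Otherwise it is at least $1-(1-2/q^2)^{q^2}>1/2$.

\item Take a graph on $\{1,\dots,n\}$ without loops and with at least one edge, and let $2\le q\le n$. For each $i\le q$, one stage chooses a vertex $v_i$. For each $i<j$, one stage chooses an oriented edge $(u_{ij},u_{ji})$. A \emph{test} is a pair $t=(i,j)$ with $i\ne j$, and it passes if $v_i=u_{ij}$. All tests can be passed exactly when there is a $q$-clique.

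For each test $t$ and sign $\sigma$, choose two powers of two $g_{t\sigma},g'_{t\sigma}$, all of them distinct. Let $\Gamma>nq^2$. For every $t=(i,j)$ and $\sigma$, the stage choosing $v_i$ has the cost $\Gamma g_{t\sigma}+\sigma v_i$ with probability $1/(8q^2)$. The stage choosing $u_{ij}$ has the cost $\Gamma g'_{t\sigma}-\sigma u_{ij}$ with the same probability. With the remaining probability, a stage costs $0$. A last stage costs $-\Gamma(g_{t\sigma}+g'_{t\sigma})$ for a uniformly random $(t,\sigma)$.

The law of the coefficient of $\Gamma$ in $R$ does not depend on the actions or on the graph. If the coefficient is nonzero, it determines the sign of $R$. It vanishes exactly when the two costs matching the last stage occur and all other stages cost $0$. For each $(t,\sigma)$ this has probability at least
\[
\frac1{(8q^2)^2}\cdot\frac12\cdot\frac1{2q^2}=2^{-8}q^{-6},
\]
and then $R=\sigma(v_i-u_{ij})$. So $\P(R>0)$ equals a number depending only on $q$ if all tests pass, and is larger by at least $2^{-8}q^{-6}$ otherwise. Computing the values for the given graph and for the complete graph, with $\eps=2^{-11}q^{-6}$, decides whether there is a $q$-clique.\qedhere
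\end{enumerate}
\end{proof}

\section{Examples}

\subsection{The extended tiger task}

In the task of Afsardeir et al.\ (2018), a tiger is behind one of two doors. The agent listens, or opens a door with a low or a high stake, and does not see its rewards during the task. While the agent listens, the tiger changes sides with probability $0.1$. After a door is opened, its position is drawn anew. The observation depends on the action and the new position.

The condition of Lemma \ref{lem:forget} b) holds with $p=1/9$, and there are five actions and two observations. By Corollary \ref{cor} b), an $\eps$-optimal policy is computable in time $b^{\poly(1/\eps)}$. The stakes may be arbitrary rationals and may change over time. The utility may be a sigmoid of any steepness, or the indicator that a target wealth is reached. An increasing utility $u$ of rewards with values in $[0,1]$ corresponds to $U(t)=1-u(-t)$. The same completely observable MDP serves all of these utilities.

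\subsection{Meeting an exact deadline}

\begin{corollary}
Consider a directed graph with a source, a reachable target, and a deadline $d\ge0$. Let the edge lengths be independent and nonnegative, with explicitly listed finite rational laws. In time $b^{\poly(1/\eps)}$ one can generate a random source--target path whose probability of having length at most $d$ is, in expectation, within $\eps$ of the best over all such paths.
\end{corollary}

\begin{proof}
Let the observed state be the current vertex, the action an outgoing edge, and the hidden cost an independent sample of its length. The target is absorbing and free of cost. After as many steps as there are vertices, charge $d+1$ unless the target has been reached. Apply Corollary \ref{cor} a) with $U(t)=\mathbf 1_{\{t>d\}}$. The policy never sees a length, so its walk can be generated in advance. Deleting cycles turns the walk into a path whose length is stochastically smaller. If the walk misses the target, return any path.
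\end{proof}

\section{Discussion}

The exact information state of an RSPOMDP is a measure on states and accumulated costs. For a stable filter and a fixed accuracy, it can be replaced by one observable running cost and a finite memory. The number of memory states is polynomial in the input length and in the number of windows that the risk-neutral finite-window method uses. Neither the shape of a bounded increasing utility nor the magnitude of the costs affects the exponent. For this class of models, the trade-off between accuracy and complexity is thus an exponent polynomial in $1/\eps$, and under ETH a polynomial is needed.

The result does not replace the method of Afsardeir et al.\ (2018). Their reduction is exact for sums of exponentials and needs no stability. Our exponent has a high degree in $1/\eps$, far above the $1/6$ of Theorem \ref{thm:lower}, and we make no claim of practical efficiency. Our guarantee is additive, so it does not resolve tail probabilities much smaller than $\eps$. The horizon is finite and the utility has one variable. Finally, the hardness in Theorem \ref{thm:lower} a) uses large costs. We do not know whether a polynomial-time scheme exists without filter stability when the number of hidden states is fixed and the costs are polynomially bounded integers.

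\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Afsardeir, A., Kapetanis, A., Laschos, V., \& Obermayer, K. (2018). Risk-sensitive partially observable Markov decision processes as fully observable multivariate utility optimization problems. arXiv:1808.04478.

B\"auerle, N., \& Rieder, U. (2014). More risk-sensitive Markov decision processes. \emph{Mathematics of Operations Research}, 39(1), 105--120.

B\"auerle, N., \& Rieder, U. (2017). Partially observable risk-sensitive Markov decision processes. \emph{Mathematics of Operations Research}, 42(4), 1180--1196.

Ben-Eliezer, O., \& Yogev, E. (2020). The adversarial robustness of sampling. In \emph{Proceedings of PODS}.

Cavazos-Cadena, R., \& Hern\'andez-Hern\'andez, D. (2005). Successive approximations in partially observable controlled Markov chains with risk-sensitive average criterion. \emph{Stochastics}, 77(6), 537--568.

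Chen, J., Huang, X., Kanj, I. A., \& Xia, G. (2006). Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72(8), 1346--1367.

Coffman, E. G., \& Eve, J. (1970). File structures using hashing functions. \emph{Communications of the ACM}, 13(7).

De, A. (2018). Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In \emph{Proceedings of SODA}.

Dolgopyat, D., \& Sarig, O. (2023). \emph{Local limit theorems for inhomogeneous Markov chains}. Lecture Notes in Mathematics 2331, Springer.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 9, 290--308.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability}, 38(4), 1672--1689.

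Golowich, N., Moitra, A., \& Rohatgi, D. (2023). Planning and learning in partially observable systems via filter stability. In \emph{Proceedings of STOC}, 349--362.

Gupta, M., Singhal, M., \& Wu, H. (2024). Optimal quantile estimation: Beyond the comparison model. In \emph{Proceedings of FOCS}.

Halman, N., Klabjan, D., Li, C.-L., Orlin, J., \& Simchi-Levi, D. (2014). Fully polynomial time approximation schemes for stochastic dynamic programs. \emph{SIAM Journal on Discrete Mathematics}, 28(4), 1725--1796.

Kara, A. D., \& Y\"uksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{Journal of Machine Learning Research}, 23.

Kolmogorov, A. N. (1956). Two uniform limit theorems for sums of independent random variables. \emph{Theory of Probability and its Applications}, 1(4), 384--394.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics}, 10(4), 1181--1197.

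Li, J., \& Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. In \emph{Proceedings of FOCS}. arXiv:1012.3189.

Li, J., \& Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. In \emph{Proceedings of STOC}. arXiv:1211.1149.

Nikolova, E., Kelner, J. A., Brand, M., \& Mitzenmacher, M. (2006). Stochastic shortest paths via quasi-convex maximization. In \emph{Proceedings of ESA}.

\endgroup
\end{document}
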